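# The Worst-Case Price of Fast Minimum Empirical Divergence Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of Minimum Empirical Divergence algorithms in $K$-armed bandits with rewards in $[0,1]$ and horizon $T\ge K$. Baudry, Pesquerel, Degenne and Maillard (2023) gave a bound of order $T^{5/6}$ and introduced cheaper variants of these algorithms. We show that the exact order for `MED` and `IMED` is $\min\{T,\sqrt{KT\log K}\}$. The linearized variants `FMED` and `FIMED` do not inherit this rate: on instances whose best arms pay very close to $1$, their regret is linear up to $T=K^2$. Our bounds for them match when $T\le K^2$ or $T\ge K^{2+\delta}$ for a fixed $\delta>0$, and a constant-time correction removes the loss. Finally, the online variants `OMED` and `OIMED`, run with the greedy-duel threshold $f(n)=n^p$, $p>1$, have worst-case regret $\Omega(T^{1-1/(2p)})$ on two arms, whichever portfolio algorithm they use.

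## 1 Introduction

In a stochastic bandit, a learner repeatedly pulls one of $K\ge2$ arms. Arm $k$ returns independent rewards from a distribution $F_k$ on $[0,1]$ with mean $\mu_k$. Write $\mu^\star=\max_k\mu_k$ and $\Delta_k=\mu^\star-\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ among the first $T$. The regret and the worst-case regret are

$$\mathcal R_T=\sum_{k=1}^K\Delta_k\,\mathbb E[N_k(T)],\qquad \mathcal R_T^\star=\sup_{F_1,\dots,F_K}\mathcal R_T .$$

An algorithm is *asymptotically optimal* if it pulls each sub-optimal arm $(1+o(1))\log(T)/\mathcal K_{\inf}(F_k,\mu^\star)$ times in expectation [Burnetas and Katehakis, 1996]. For $x<1$, this divergence has the dual form [Honda and Takemura, 2010]

$$\mathcal K_{\inf}(F,x)=\max_{0\le\lambda\le1/(1-x)}\mathbb E_{X\sim F}\big[\log(1-\lambda(X-x))\big].\tag{1}$$

**The MED family.** `MED` and `IMED` [Honda and Takemura, 2011, 2015] are asymptotically optimal, but they solve (1) for every arm at every step. Baudry et al. [2023a] proposed two ways to avoid this cost. `FMED` and `FIMED` replace $\mathcal K_{\inf}$ by a stored tangent, while `OMED` and `OIMED` estimate it with an online portfolio algorithm.

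Their analysis of the first pair gives $\mathcal R_T^\star=\mathcal O(T^{5/6})$ for fixed $K$. They observe that the techniques of Baudry et al. [2023b] give the same order for `MED`, and they expect this order to be loose. This leaves two questions: what is the true worst-case regret, and do the approximations change it?

**Earlier worst-case bounds.** The minimax rate is $\sqrt{KT}$ [Auer et al., 2002, Audibert and Bubeck, 2009]. KL-UCB-switch attains it together with asymptotic optimality, by replacing $\mathcal K_{\inf}$ with a quadratic index on well-sampled arms [Garivier et al., 2022].

Bounds within logarithmic factors of $\sqrt{KT}$ are known for `MED` when $\mathcal K_{\inf}$ is replaced by the Gaussian divergence [Bian and Jun, 2022] or the Bernoulli divergence [Qin et al., 2023]. The latter bound implies $\mathcal O(\sqrt{KT\log K})$. Both divergences depend only on the empirical mean, so they lose asymptotic optimality for general bounded rewards. We know of no comparable bound for `MED` or `IMED` themselves.

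On the negative side, Agrawal and Goyal [2013] proved a $\sqrt{KT\log K}$ lower bound for Gaussian Thompson Sampling. Gore and Kalyanakrishnan [2026] showed that optimal regret is impossible for indices that use only an arm's own history and change only when it is pulled. Their result does not cover the tangents, which read the best empirical mean at every step.

**Outline and contributions.** Section 2 recalls the six algorithms and Section 3 states our results, summarized in Table 1. We also show that the asymptotic optimality of `OMED` and `OIMED` can fail when several arms are optimal. Complete proofs are in the appendices.

| Algorithm | Lower bound | Upper bound |
|---|---|---|
| `MED`, `IMED` (Theorem 1) | $\sqrt{KT\log K}$ | $\sqrt{KT\log K}$ |
| `FMED`, `FIMED` (Theorem 2) | $\sqrt{KT\log K}+K^2\log(1+T/K^2)$ | $\sqrt{KT\log K}+K^2\log K$ |
| `FMED`, `FIMED` with the floor (3) | $\sqrt{KT\log K}$ | $\sqrt{KT\log K}$ |
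| `OMED`, `OIMED`, $K=2$, $f(n)=n^p$ (Theorem 3) | $T^{1-1/(2p)}$ | not studied |

Table 1: Worst-case regret up to constant factors. Each entry is capped at $T$.

## 2 The MED algorithms

Let $X_{k,n}$ be the $n$-th reward of arm $k$. We write $F_{k,n}$ and $\mu_{k,n}$ for the empirical distribution and mean of its first $n$ rewards, and $F_k(t)$ and $\mu_k(t)$ for their values at time $t$. Set $\mu^\star(t)=\max_k\mu_k(t)$. By convention, $\mathcal K_{\inf}(F,1)$ is $0$ if $F=\delta_1$ and $+\infty$ otherwise. Every algorithm first pulls each arm once.

### 2.1 Exact and linearized divergences

Consider numbers $D_k(t)$ computed from the history. We call them *admissible* if

$$0\le D_k(t)\le\mathcal K_{\inf}(F_k(t),\mu^\star(t)).$$

In particular, an empirically best arm has $D_k(t)=0$. There are two ways to choose the next arm $A_{t+1}$.

- The *randomized rule* draws $k$ with probability $p_k(t)$ proportional to $e^{-N_k(t)D_k(t)}$.
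- The *index rule* picks a minimizer of $N_k(t)D_k(t)+\log N_k(t)$.

With $D_k(t)=\mathcal K_{\inf}(F_k(t),\mu^\star(t))$, these are `MED` and `IMED`. `FMED` and `FIMED` instead use

$$\mathcal K_k(t)=\max\big\{0,\ \mathcal K_{\inf}(F_k(s),\mu^\star(s))+\lambda_k(s)\,(\mu^\star(t)-\mu^\star(s))\big\},\tag{2}$$

where $s=s_k(t)$ is the time of the last pull of $k$ and $\lambda_k(s)$ is the smallest maximizer in (1) at that time. This choice is admissible by convexity [Baudry et al., 2023a, Eq. (5)].

We fix two conventions. The first tangents are computed at time $K$, so $s_k(t)\ge K$. A tangent stored at $\mu^\star(s)=1$ is vertical: it keeps its value while $\mu^\star(t)=1$ and equals $0$ afterwards.

### 2.2 Online divergences

`OMED` and `OIMED` [Baudry et al., 2023a, Section 2.2 and Algorithm 1] take a function $f$ and a bound $\mu_{\max}<1$ on $\mu^\star$. In each round, a most pulled arm $\ell$ is the *leader*, and every other arm $k$ duels it. Each pair has a counter $\widetilde N_{k,\ell}$ and a score $L_{k,\ell}$, both initially $0$. Below, $\hat\mu_k$ denotes the current empirical mean.

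- If $N_\ell\le f(\widetilde N_{k,\ell})$ or $\hat\mu_\ell\ge\mu_{\max}$, the duel is *greedy*, and $k$ wins when $\hat\mu_k\ge\hat\mu_\ell$.
- Otherwise, in `OIMED`, $k$ wins when $L_{k,\ell}+\log\widetilde N_{k,\ell}\le\log N_\ell$. In `OMED`, it wins with probability $\min\{1,e^{-L_{k,\ell}}\}$.

All winners are pulled, and the leader is pulled only if there is none. After a non-greedy win with reward $X$, the counter increases by one and the score increases by

$$\log\Big(1-\lambda\,\frac{X-\hat\mu_\ell}{1-\hat\mu_\ell}\Big).$$

The bet $\lambda\in[0,1]$ comes from a portfolio algorithm. Our results hold however it is chosen. The horizon $T$ still counts pulls.

## 3 Worst-case guarantees

In Theorems 1 and 2, $c$ and $C$ are positive universal constants.

**Theorem 1** (Worst-case regret of `MED` and `IMED`). *Let $T\ge K\ge2$. For any admissible divergences, both rules satisfy*

$$\mathcal R_T^\star\ge c\min\{T,\sqrt{KT\log K}\}.$$

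*If in addition $D_k(t)\ge(\mu^\star(t)-\mu_k(t))^2$ for all $k$ and $t$, then both satisfy*

$$\mathcal R_T^\star\le255\sqrt{KT\log(eK)}.$$

*In particular, both bounds apply to `MED` and `IMED`.*

*Proof sketch.* The main difficulty is to count the pulls made while the best arm is underestimated by $\varepsilon$. Standard deviation bounds for $\mathcal K_{\inf}$ have a prefactor polynomial in the sample size, which leads to the $\varepsilon^{-6}$ term behind $T^{5/6}$. The following lemma gives the order $\varepsilon^{-2}$.

**Lemma 1** (Cost of underestimation). *Let $F_n$ and $\mu_n$ be the empirical distribution and mean of $n$ i.i.d. rewards in $[0,1]$ with mean $\mu$. For $\varepsilon>0$, set $Z_n=e^{n\mathcal K_{\inf}(F_n,\mu-\varepsilon)}\,\mathbb I(\mu_n<\mu-\varepsilon)$. Then, for every $y>0$,*

$$\sum_{n\ge1}\mathbb E[Z_n]\le\frac{12}{\varepsilon^2}\qquad\text{and}\qquad\mathbb P\Big(\sup_{n\ge1}nZ_n\ge y\Big)\le\frac{12}{\varepsilon^2y}.$$

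The first inequality handles the randomized rule and the second handles the index rule. For the lower bound, one deterministic arm faces $K-1$ slightly worse Bernoulli arms, which together absorb a constant fraction of the pulls. See Appendices A and B. $\square$

Deriving deviation bounds for $\mathcal K_{\inf}$ from portfolio mixtures is an idea of Agrawal et al. [2021] and Orabona and Jun [2024]. Our proof of Lemma 1 restricts the mixture to bets in one direction and keeps the exponential decay of each bet.

**Theorem 2** (Price of linearization). *For $T\ge K\ge2$, `FMED` and `FIMED` satisfy*

$$c\min\Big\{T,\sqrt{KT\log K}+K^2\log\Big(1+\frac T{K^2}\Big)\Big\}\le\mathcal R_T^\star\le C\min\Big\{T,\sqrt{KT\log K}+K^2\log K\Big\}.$$

For fixed $K$, the bound $T^{5/6}$ therefore improves to $\sqrt T$. At $T=K^2$, however, the regret is linear, and exceeds the worst case of `MED` and `IMED` by a factor of order $\sqrt{K/\log K}$.

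The two sides match for $T\le K^2$. They also match for $T\ge K^{2+\delta}$, with constants depending on $\delta>0$. In between, they differ by a factor $\mathcal O(\log K)$.

*Proof sketch.* Tangents are steep near $1$, so a tiny decrease of $\mu^\star(t)$ can send all of them to zero at once. We construct up to $K/2$ almost perfect arms that take turns as the empirical best. Each handover erases the evidence against $K/2$ arms that always pay $0$. This instance depends on $K$ and $T$, and its good arms have rewards extremely close to $1$.

For the upper bound, we charge each such pull to a relative increase of $1-\mu^\star(t)$. By exchangeability, these increases sum to at most $K\log T$ in expectation. See Appendix C. $\square$

**A constant-time correction.** The divergence

$$D_k(t)=\max\big\{\mathcal K_k(t),\ 2(\mu^\star(t)-\mu_k(t))^2\big\}\tag{3}$$

is admissible by Pinsker's inequality, and costs $\mathcal O(1)$ more per arm than (2). By Theorem 1, it restores the worst-case rate of the exact algorithms.

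**Theorem 3** (Price of greedy duels). *Let $K=2$, $\mu_{\max}>1/2$ and $f(n)=n^p$ with $p>1$. There is a constant $c>0$, depending only on $p$ and $\mu_{\max}$, with the following property. For every portfolio algorithm and all large $T$, some instance with $\mu^\star<\mu_{\max}$ gives `OMED` and `OIMED` regret*

$$\mathcal R_T\ge c\,T^{1-1/(2p)}.$$

For $f(n)=n^2$ this is $T^{3/4}$. Baudry et al. [2023a] end by asking for better portfolio algorithms. Theorem 3 shows that, with a polynomial threshold, none can yield $\sqrt T$ regret.

Keeping a separate score for each leader has a cost even on a fixed instance.

**Proposition 1** (Several optimal arms). *Let $K\ge3$, $F_1=\dots=F_{K-1}=\delta_{1/2}$ and $F_K=\delta_0$. With $f$ and $\mu_{\max}$ as in Theorem 3 and any portfolio algorithm, `OMED` and `OIMED` satisfy*

$$\liminf_{T\to\infty}\frac{\mathbb E[N_K(T)]}{\log T}\ge\frac{K-1}{\mathcal K_{\inf}(F_K,\mu^\star)}.$$

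Theorem 2 of Baudry et al. [2023a] should therefore be read with a unique optimal arm, which its proof uses implicitly. Our example relies on their rule that challengers win tied greedy duels. Theorem 3 and Proposition 1 are proved in Appendix D.

## 4 Conclusion

`MED` and `IMED` are within a factor $\sqrt{\log K}$ of the minimax rate, and no admissible approximation of their divergence removes this factor. Linearization adds a cost quadratic in $K$, which the floor (3) eliminates. Greedy duels with a polynomial threshold cost a power of $T$.

We leave open the logarithmic gap in Theorem 2 for $T$ just above $K^2$. We also leave open upper bounds for `OMED` and `OIMED`, and their behavior when $f$ is barely superlinear.

## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson Sampling. *AISTATS*, 2013.
- S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*, 2021.
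- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- D. Baudry, F. Pesquerel, R. Degenne and O.-A. Maillard. Fast asymptotically optimal algorithms for non-parametric stochastic bandits. *NeurIPS*, 2023a.
- D. Baudry, K. Suzuki and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. Preprint, 2023b.
- J. Bian and K.-S. Jun. Maillard sampling: Boltzmann exploration done optimally. *AISTATS*, 2022.
- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory*, 1996.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.
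- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.
- A. Gore and S. Kalyanakrishnan. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 2011.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 2024.
- H. Qin, K.-S. Jun and C. Zhang. Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. *NeurIPS*, 2023.
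- F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory*, 1995.

## A Toolbox and proof of Lemma 1

### A.1 Known results

Write $\mathrm{kl}$ for the Bernoulli divergence and $\log_+=\max\{\log,0\}$. We use four published facts.

1. If $F$ has mean $\mu_F$, then $\mathcal K_{\inf}(F,\cdot)$ is convex and non-decreasing. It vanishes for $x\le\mu_F$ and is at least $2(x-\mu_F)^2$ for $x\ge\mu_F$. For Bernoulli $F$ and $\mu_F\le x<1$, it equals $\mathrm{kl}(\mu_F,x)$ [Honda and Takemura, 2010, Garivier et al., 2022].
2. Let $\rho$ be the law of $\sin^2\theta$ with $\theta$ uniform on $[0,\pi/2]$. For integers $0\le s\le n$ with $n\ge1$, Willems et al. [1995] show that
$$\max_p\,p^s(1-p)^{n-s}\le2\sqrt n\int_0^1p^s(1-p)^{n-s}\,d\rho(p).$$
3. Every algorithm has $\mathcal R_T^\star\ge\frac1{20}\min\{T,\sqrt{KT}\}$ [Auer et al., 2002].
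4. Let $B(n)$ count the negative terms among the first $n$ partial sums of a simple symmetric random walk. The discrete arcsine law gives $\mathbb P(B(n)\le x)\le C\sqrt{x/n}$ for $x\ge1$ [Feller, 1971, XII.8].

### A.2 Proof of Lemma 1

We may assume $\varepsilon<\mu<1$, since otherwise $Z_n=0$. Put $\eta=\varepsilon/2$ and $m=\mu-\eta$. When $\mu_n<\mu-\varepsilon$, Fact 1 gives

$$\mathcal K_{\inf}(F_n,m)-\mathcal K_{\inf}(F_n,m-\eta)\ge\mathcal K_{\inf}(F_n,\mu_n+\eta)\ge2\eta^2.$$

Parametrize the bets in (1) by $\lambda_p=\frac{m-p}{m(1-m)}$ with $0\le p\le m$. Then

$$Z_n\le e^{-2n\eta^2}\max_{p\le m}G_n(p),\qquad G_n(p)=\prod_{i=1}^n\Big(X_i\frac pm+(1-X_i)\frac{1-p}{1-m}\Big).$$

**A one-sided mixture bound.** We claim that, for every $p_0\le m$,

$$G_n(p_0)\le2+2\sqrt n\int_0^mG_n(p)\,d\rho(p).\tag{4}$$

Both sides are affine in each $X_i$. It therefore suffices to treat binary sequences, a reduction familiar from Cover and Ordentlich [1996].

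If $\mu_n\ge m$, the likelihood is non-decreasing on $[0,m]$, so $G_n(p_0)\le G_n(m)=1$.

Suppose $\mu_n<m$, and write $p=\sin^2\theta_p$. For $p>m$, $\log G_n(p)$ increases with $\mu_n$, so $G_n(p)\le e^{-n\,\mathrm{kl}(m,p)}$. By Jensen's inequality,

$$\mathrm{kl}(m,p)\ge-2\log\cos(\theta_p-\theta_m)\ge(\theta_p-\theta_m)^2.$$

Hence $\int_m^1G_n\,d\rho\le1/\sqrt{\pi n}$, and Fact 2 gives (4).

**Decay of each bet.** For $p\le m$, let $\phi=\theta_m-\theta_p$. We have $m-p=\sin\phi\,\sin(\theta_m+\theta_p)$, and

$$\sin(\theta_m+\theta_p)\ge\min\{\sin\theta_m,\sin2\theta_m\}\ge\sqrt{m(1-m)}.$$

Therefore $\lambda_p\ge2\sin\phi\ge\phi$. Each factor of $G_n(p)$ has mean $1-\lambda_p\eta\le e^{-\eta\phi}$. It follows that $G_n(p)\le M_n(\phi)e^{-n\eta\phi}$, where $M_n(\phi)$ is a non-negative martingale of mean one. With $a(\phi)=\eta(2\eta+\phi)$, we obtain

$$Z_n\le2e^{-2n\eta^2}+\frac4\pi\int_0^{\theta_m}\sqrt n\,e^{-na(\phi)}M_n(\phi)\,d\phi.\tag{5}$$

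**The two inequalities.** By Cauchy–Schwarz,

$$\sum_n\sqrt n\,e^{-na}\le\Big(\sum_nne^{-na}\Big)^{1/2}\Big(\sum_ne^{-na}\Big)^{1/2}\le a^{-3/2}.$$

Also $\int_0^\infty a(\phi)^{-3/2}d\phi=\sqrt2/\eta^2$. Summing the expectations in (5) gives at most $(1+4\sqrt2/\pi)/\eta^2\le12/\varepsilon^2$.

Since $xe^{-x}\le1$ and $x^{3/2}e^{-x}\le1$, inequality (5) also gives

$$nZ_n\le\frac1{\eta^2}+\frac4\pi\int_0^{\theta_m}a(\phi)^{-3/2}M_n(\phi)\,d\phi.$$

The right side is a non-negative martingale with mean at most $12/\varepsilon^2$. Ville's inequality completes the proof. $\square$

## B Proof of Theorem 1

### B.1 Upper bound

Let arm $1$ be optimal. Fix a sub-optimal arm $k$, and set

$$\varepsilon=\Delta_k/3,\qquad H=\varepsilon^{-2}\big(1+\log_+(T\varepsilon^2)\big).$$

Call a time $t$ *low* if $\mu^\star(t)<\mu^\star-\varepsilon$. Call a count $n$ *high* if $\mu_{k,n}>\mu_k+\varepsilon$. By Hoeffding's inequality, the expected number of high counts is at most $H/2$.

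**Lemma 2** (Generic bounds). *For any admissible divergences, both rules satisfy*

$$\mathbb E\sum_{t=K}^{T-1}\mathbb I(A_{t+1}=k,\ t\text{ low})\le12H,\qquad\mathbb E\sum_{t=K}^{T-1}\mathbb I(A_{t+1}=k,\ D_k(t)\ge\varepsilon^2)\le H.$$

*Proof.* Apply Lemma 1 to arm $1$. At a low time, $e^{N_1(t)D_1(t)}\le Z_{N_1(t)}$.

*Randomized rule.* At a low time, $p_k(t)\le p_1(t)Z_{N_1(t)}$. This is the usual comparison of sampling probabilities [Agrawal and Goyal, 2013]. The first expectation is thus at most

$$\mathbb E\sum_t\mathbb I(A_{t+1}=1)Z_{N_1(t)}\le\sum_n\mathbb E[Z_n]\le12H.$$

For the second, let $u=\varepsilon^{-2}\log_+(T\varepsilon^2)$. At most $u$ pulls have $N_k(t)\le u$. Since some arm has weight one, the others contribute at most $Te^{-u\varepsilon^2}\le\varepsilon^{-2}$.

*Index rule.* Comparing $k$ with arm $1$, a pull at a low time requires $N_k(t)\le\sup_nnZ_n$. The first expectation is thus at most

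$$\int_0^T\min\Big\{1,\frac{12}{\varepsilon^2y}\Big\}\,dy\le12H.$$

Comparing $k$ with an empirically best arm, a pull with $D_k(t)\ge\varepsilon^2$ requires $N_k(t)\varepsilon^2\le\log(T/N_k(t))$. This implies $N_k(t)\le H$. $\square$

Now assume $D_k(t)\ge(\mu^\star(t)-\mu_k(t))^2$. If $t$ is not low and $N_k(t)$ is not high, then $D_k(t)\ge\varepsilon^2$. Hence

$$\Delta_k\mathbb E[N_k(T)]\le\Delta_k(2+14H)\le2+\frac{126\,(1+\log_+(T\Delta_k^2))}{\Delta_k}.\tag{6}$$

Let $\Delta_0=\sqrt{K\log(eK)/T}$. Arms with gap at most $\Delta_0$ contribute at most $T\Delta_0$ in total. The right side of (6) decreases for $\Delta_k\ge\Delta_0$, because $T\Delta_0^2>e$. Therefore

$$\mathcal R_T\le T\Delta_0+2K+\frac{252K\log(eK)}{\Delta_0}\le255\sqrt{KT\log(eK)}.$$

### B.2 Lower bound

By Fact 3, we may assume that $K$ exceeds a large universal constant. Set

$$n_0=\lfloor T/K\rfloor,\qquad\Delta=\min\Big\{\frac14,\sqrt{\frac{\log K}{22n_0}}\Big\}.$$

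Arm $1$ always pays $\mu_1=1/2+\Delta$, and all other arms are $\mathrm{Ber}(1/2)$. Let $U=T-N_1(T)$. It suffices to prove $\mathbb E[U]\ge cT$.

For a constant $a$, call arm $k\ge2$ *typical* if

$$n(\mu_{k,n}-1/2)^2\le a+\tfrac1{22}\log(n_0/n)\qquad\text{for all }n\le n_0.$$

By Hoeffding's maximal inequality, a violation in the block $n_02^{-i-1}<n\le n_02^{-i}$ has probability at most $2e^{-a}2^{-i/22}$. We can therefore fix a universal $a$ such that each arm is typical with probability at least $1/2$.

We have $\mathrm{kl}(x,\mu_1)\le\frac{(x-\mu_1)^2}{\mu_1(1-\mu_1)}\le11\big((x-1/2)^2+\Delta^2\big)$. With $C_0=e^{11a}$, a typical arm thus satisfies

$$e^{n\mathcal K_{\inf}(F_{k,n},\mu_1)}\le C_0\sqrt{Kn_0/n}\qquad(n\le n_0).\tag{7}$$

**Index rule.** Suppose $N_1(T)>T/2+1$, and consider the last pull of arm $1$. Its index then exceeds $\log(T/2)$. No other arm is empirically best, since that arm would have a smaller index. Hence $\mu^\star(t)=\mu_1$.

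By (7), a typical arm with at most $n_0$ pulls would have index at most $\log(C_0T/\sqrt K)<\log(T/2)$. So every typical arm has more than $n_0$ pulls.

If instead $N_1(T)\le T/2+1$, then $U\ge T/4$. In both cases, $U$ is at least $n_0/4$ times the number of typical arms. Thus $\mathbb E[U]\ge n_0(K-1)/8\ge T/32$.

**Randomized rule.** When $\mu^\star(t)>\mu_1$, some sub-optimal arm has weight one. The expected number of pulls of arm $1$ at such times is therefore at most $\mathbb E[U]$.

When $\mu^\star(t)=\mu_1$, we have $p_1(t)\le p_k(t)e^{N_k(t)\mathcal K_{\inf}(F_k(t),\mu_1)}$. Condition on all the reward sequences, and suppose $k$ is typical. By (7), the expected number of pulls of arm $1$ at such times with $N_k(t)\le n_0$ is at most

$$\sum_{n\le n_0}C_0\sqrt{Kn_0/n}\le2C_0T/\sqrt K.$$

Since $T=N_1(T)+U$, these two bounds give

$$T\,\mathbb P\big(k\text{ typical},\ N_k(T)\le n_0\big)\le1+2C_0T/\sqrt K+2\,\mathbb E[U].$$

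Choose $k\ge2$ with $\mathbb E[N_k(T)]\le\mathbb E[U]/(K-1)$. Markov's inequality gives $\mathbb P(N_k(T)>n_0)\le2\,\mathbb E[U]/T$. Hence $T/2\le1+2C_0T/\sqrt K+4\,\mathbb E[U]$, and $\mathbb E[U]\ge T/16$ for large $K$. $\square$

## C Proof of Theorem 2

Throughout this section, $q(t)=1-\mu^\star(t)$ and $Y_{j,n}=1-X_{j,n}$.

### C.1 Lower bound

**Lemma 3** (Repeated loss of evidence). *Let $1\le J\le K/2$ and $I\ge2$ be integers, and put $L=J(I+1)$. If $16KL2^I\le T$, then some instance gives `FMED` and `FIMED` regret at least $KJ(I-1)/32$.*

*Proof.* Choose $Q$ so large that

$$\log Q-2T^2\ge\log(16T^2),\qquad Q/T\ge1+\log T+L\log Q.\tag{8}$$

Put $y_r=Q^{r-L-1}$ for $1\le r\le L+1$.

**The instance.** Arms $k>J$ always pay $0$. Arm $j\le J$ draws a *height* $G\in\{0,\dots,I\}$ with $\mathbb P(G\ge i)=2^{-i}/L$ for $1\le i\le I$, and pays $1-y_{GJ+j}$. The zero arms have gap at least $1/2$.

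The height of arm $j\le J$ is the largest height it has drawn. If this height is $i$, its *level* is $iJ+j$. Distinct arms have distinct levels, and up to time $T$ an arm of level $r$ satisfies

$$y_r/T\le1-\mu_j(t)\le y_r.$$

Since $Q>T$, the arm of smallest level is the unique empirically best arm. Call it the *front arm*, and call its level $r(t)$. This level never decreases, and it changes only when the front arm is pulled.

Call an arm $k$ other than the front arm *fresh* if $r(s_k(t))=r(t)$, and *stale* otherwise. Write $q=q(s_k(t))$.

**Fresh arms are almost never pulled.** A fresh arm has a sample with $Y\ge Qq$. The bet $\lambda=1/(2q)$ in (1) gives factors $1/2+Y/(2q)$. Its stored divergence, multiplied by $N_k(t)$, is therefore at least $\log Q-T\log2$. The stored slope is at most $1/q$, and $q(t)\le Tq$. By (8),

$$N_k(t)\mathcal K_k(t)\ge\log Q-2T^2\ge\log(16T^2).$$

So `FIMED` never pulls a fresh arm. `FMED` pulls one by time $T$ with probability at most $1/16$.

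**Stale zero arms have divergence zero.** For a zero arm, the stored value is $\log(1/q)$ and the stored slope is $1/q$. If it is stale, then $q(t)/q\ge Q/T$. Also $q\ge Q^{-L}/T$. By (8),

$$\mathcal K_k(t)=\max\{0,\ \log(1/q)+1-q(t)/q\}=0.$$

**Many levels are visited.** Let $\tau_j$ be the number of samples that arm $j$ needs to reach height $I$. Then $\mathbb E\sum_j\tau_j=JL2^I\le T/32$. Let $E$ be the event that $\sum_j\tau_j\le T/2$ and no fresh arm is pulled. We have $\mathbb P(E)\ge7/8$.

On $E$, an arm is pulled at most once per value of $r(t)$ while it is not in front. These pulls and the initialization use at most $K(L+1)<T/2$ steps. The front arm is thus pulled more than $\sum_j\tau_j$ times, so it has height $I$ at one of these pulls. Hence all arms $j\le J$ reach height $I$ by time $T$.

For $1\le i<I$, call level $iJ+j$ *long* if arm $j$ has height $i$ at $L+1$ or more of its sample counts. The arm visits height $i$ with probability $1/2$. Its next $L$ samples then have height at most $i$ with probability at least $3/4$.

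The number $\Gamma$ of long levels therefore satisfies $\mathbb E[\Gamma]\ge\frac38J(I-1)$. Since $\Gamma\le J(I-1)$,

$$\mathbb E[\Gamma\,\mathbb I(E)]\ge J(I-1)/4.$$

On $E$, arm $j$ has at most $L$ pulls while not in front. It is therefore the front arm at some time during each of its long levels. It stays in front until it leaves that level, by a pull made from a count of at least $L+1$.

**Visited levels cost pulls.** Fix a zero arm $k$. Whenever $r(t)$ changes, $k$ becomes stale and remains so until it is pulled.

For `FIMED`, work on $E$ and consider the pull that ends a long level other than $r(K)$. Either $k$ was pulled during this level, or its index is $\log N_k(t)$. In the second case, comparison with the front arm gives $N_k(t)\ge L+1>\Gamma$. Counting the initial pull, we get $N_k(T)\ge\Gamma$.

For `FMED`, call a time *open* if $r(t)>r(K)$ and neither $k$ nor the front arm has been pulled since the last change of level. At an open time, these two arms have the same sampling probability. On $E$, one of them is pulled at an open time at least $\Gamma-1$ times. Hence $2\,\mathbb E[N_k(T)-1]\ge\mathbb E[\Gamma\,\mathbb I(E)]-1$.

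For both algorithms, $\mathbb E[N_k(T)]\ge J(I-1)/8$. There are at least $K/2$ zero arms, each with gap at least $1/2$. $\square$

We now choose $J$ and $I$.

- If $T<192K$, the initialization alone gives $\mathcal R_T^\star\ge(K-1)/2\ge cT$.
- If $192K\le T\le96K^2$, take $I=2$ and $J=\lfloor T/(192K)\rfloor$.
- If $T>96K^2$, take $J=\lfloor K/2\rfloor$ and the largest $I$ with $8K^2(I+1)2^I\le T$.

In each case, $\mathcal R_T^\star\ge cK^2\log(1+T/K^2)$. Combining this with Theorem 1 proves the lower bound.

### C.2 Upper bound

**Lemma 4** (When a tangent is small). *Let $s=s_k(t)$ and $d=\mu^\star(s)-\mu_k(t)>0$. If $\mathcal K_k(t)<d^2$, then $q(t)>0$ and $1-q(s)/q(t)\ge d/5$.*

*Proof.* If $q(s)=0$, the claim follows from the convention for vertical tangents. Otherwise, let $\kappa\ge2d^2$ be the stored divergence and $\lambda>0$ the stored slope.

For $X\sim F_k(s)$, put $W=\lambda(\mu^\star(s)-X)$. Then $0<1+W\le1/q(s)$, and

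$$\log(1+W)\ge\frac W{1+W}+\frac{q(s)}2\,\frac{W^2}{1+W}.$$

For $W\ge0$, this follows from $\int_0^W\frac{u\,du}{(1+u)^2}\ge\frac{W^2}{2(1+W)^2}$. For $W<0$, it follows from $\log w\ge(w-1/w)/2$ on $(0,1]$.

Optimality of $\lambda$ gives $A:=\mathbb E[W/(1+W)]\ge0$. Since $\mathbb E[W]=\lambda d$,

$$\kappa\ge A+\frac{q(s)}2(\lambda d-A)\ge\frac{\lambda d\,q(s)}2.$$

Now $\mathcal K_k(t)<\kappa/2$ forces $\lambda(q(t)-q(s))>\kappa/2$. Hence $q(t)>(1+d/4)q(s)$, which implies the claim because $d\le1$. $\square$

Define $a_t=1-q(t)/q(t+1)$ if $q(t+1)>q(t)$, and $a_t=0$ otherwise. For $s\le t$ with $q(t)>0$,

$$1-q(s)/q(t)\le\sum_{u=s}^{t-1}a_u.\tag{9}$$

If $a_t>0$, the pulled arm $j$ was empirically best. If this is its $n$-th pull, then $a_t\le Y_{j,n}/\sum_{i\le n}Y_{j,i}$. By exchangeability, this ratio has expectation at most $1/n$, with $0/0=0$. Summing over $j$ and $2\le n\le T$ gives

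$$\mathbb E\sum_{t=K}^{T-1}a_t\le K\log T.\tag{10}$$

Use the notation of Appendix B.1. Each pull $A_{t+1}=k$ after initialization falls into at least one of four classes.

1. *The count $N_k(t)$ is high.* These pulls contribute at most $H/2$ in expectation.
2. *We have $\mathcal K_k(t)\ge\varepsilon^2$.* These contribute at most $H$, by Lemma 2.
3. *The time $s=s_k(t)$ is low.* Unless $s=K$, only arm $k$ changed between $s-1$ and $s$. Its previous pull was therefore made at a low time or from a high count. These contribute at most $1+12H+H/2$.
4. *None of the above holds.* Then Lemma 4 applies with $d\ge\varepsilon$. The intervals $[s_k(t),t)$ of distinct pulls are disjoint. By (9) and (10), these contribute at most $5K\log(T)/\varepsilon$.

Thus $\mathbb E[N_k(T)]\le2+14H+15K\log(T)/\Delta_k$. Summing as in Appendix B.1,

$$\mathcal R_T\le255\sqrt{KT\log(eK)}+15K^2\log T.$$

Finally, $\log x\le\sqrt x$ at $x=T/K^3$ gives $K^2\log T\le3K^2\log K+\sqrt{KT}$. Together with $\mathcal R_T\le T$, this proves the upper bound. $\square$

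## D Lower bounds for OMED and OIMED

### D.1 Proof of Theorem 3

Arm $2$ always pays $1/2$. Under $\mathbb P_\Delta$, arm $1$ is $\mathrm{Ber}(1/2+\Delta)$. Let $B(n)$ be the number of $i\le n$ with $\mu_{1,i}<1/2$.

**An event of constant probability.** Apply Fact 4 at powers of two and take a union bound. Since $p>1$ and $B$ is non-decreasing, there is an $n_1$, depending only on $p$, such that

$$\mathbb P_0\big(B(n)\ge n^{1/p}+2\text{ for all }n\ge n_1\big)\ge3/4.$$

Fact 4 also gives a constant $A\ge n_1$ such that $g=\lceil AT^{1/p}\rceil$ satisfies $\mathbb P_0(B(g)>T^{1/p}+2)\ge3/4$.

Let $E$ be the event that:

- the first $n_1$ rewards of arm $1$ are zero;
- $B(n)\ge n^{1/p}+2$ for $n_1\le n\le g$;
- $B(g)>T^{1/p}+2$.

Replacing rewards by zeros can only increase $B$, so $\mathbb P_0(E)\ge2^{-n_1-1}$.

**On $E$, arm 1 has fewer than $g$ pulls.** We show by induction that, until $N_1$ reaches $g$, every pull of arm $1$ made with $\hat\mu_1<1/2$ follows a non-greedy win. Such a pull cannot follow a greedy win. It therefore suffices to show that arm $1$ is not pulled as the leader.

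While $N_1<n_1$, we have $\hat\mu_1=0$ and $L_{2,1}\le0$. If arm $1$ leads, then $\widetilde N_{2,1}\le N_1$. Arm $2$ then wins either kind of duel, so arm $1$ is not pulled.

When $n_1\le N_1\le g$, the induction hypothesis gives $\widetilde N_{1,2}\ge B(N_1)-1$. The last non-greedy win required $N_2>(\widetilde N_{1,2}-1)^p$. Hence

$$N_2>(B(N_1)-2)^p\ge N_1,$$

and arm $2$ leads. This completes the induction. At $N_1=g$, the same inequality would give $N_2>T$. So $N_1(T)<g$ on $E$.

**Change of measure.** Fix $0<\delta<\min\{1/4,\mu_{\max}-1/2\}$ and put $\Delta=\delta/\sqrt g$. The event $E$ depends only on the first $g$ rewards of arm $1$. By Cauchy–Schwarz,

$$\mathbb P_0(E)^2\le\mathbb P_\Delta(E)\,(1-4\Delta^2)^{-g}\le\tfrac43\,\mathbb P_\Delta(E).$$

For large $T$, the regret under $\mathbb P_\Delta$ is therefore at least $\Delta(T-g)\,\mathbb P_\Delta(E)\ge cT^{1-1/(2p)}$. $\square$

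### D.2 Proof of Proposition 1

An optimal challenger wins every duel. Indeed, its empirical mean is maximal, its score is never positive, and its counter is at most the leader's count. Each round therefore pulls every optimal arm other than the leader, and does not pull the leader.

After $r$ rounds, an optimal arm has $1+r$ pulls minus the number of rounds it has led. An optimal leader is thus one that has led least often. Consequently, the numbers of rounds led by the optimal arms differ by at most one, and each of these arms has at least $r/2$ pulls.

Fix $\eta\in(0,1)$, let $T$ be large, and suppose $N_K(T)\le(1-\eta)(K-1)\log_2T$. Then some optimal $\ell$ has $\widetilde N_{K,\ell}\le(1-\eta)\log_2T$ up to time $T$. Each increment of $L_{K,\ell}$ is at most $\log2$, so $L_{K,\ell}\le(1-\eta)\log T$ throughout.

The rounds numbered between $T/(4K)$ and $T/(2K)$ all occur before time $T$. In these rounds the leader is optimal and has $\Omega(T)$ pulls, so the duels of arm $K$ are non-greedy. Arm $\ell$ leads $\Omega(T)$ of them.

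Under `OIMED`, arm $K$ wins all these duels against $\ell$, which contradicts the bound on $\widetilde N_{K,\ell}$. Under `OMED`, it wins each with conditional probability at least $T^{\eta-1}$. The probability of at most $\log_2T$ wins in $\Omega(T)$ such duels tends to zero.

A union bound over $\ell$ shows that $N_K(T)>(1-\eta)(K-1)\log_2T$ with probability tending to one. Since $\mathcal K_{\inf}(\delta_0,1/2)=\log2$, letting $\eta\to0$ completes the proof. $\square$
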